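\documentclass[journal,10pt,twoside]{IEEEtran}
\usepackage{cite,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notations}{Notations}
\newtheorem{remark}{Remark}
\newcommand{\Ed}{\mathcal{E}}

\begin{document}

\title{Circulation Among Generalized B\"uchi Accepting Sets Using Polylogarithmic Memory with Polylogarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A policy for a linear temporal logic specification can circulate among $n$ accepting sets at the optimal rate if it records which sets it has visited. This record has $2^n-1$ states. We show that almost all of it can be discarded. For every finite Markov decision process (MDP) with $N$ transitions and every policy, there is a randomized controller with $O(\log n\log^2N)$ memory \emph{states} and no clock whose acceptance probability is no smaller, and whose circulation rate is smaller by a factor of at most $O(\log^3n\log^4N)$. Without memory, the factor can be linear in $N$. We also determine what a larger memory gains. Fix $\varepsilon\in(0,1)$. On MDPs with at most $n^3$ transitions, and for $\log^{2+\varepsilon}n\le b\le n^{1-\varepsilon}$, the worst-case factor lost with $b$ bits of memory is $\Theta(\log^2n/\log b)$. The results bound the size of the controller, not the cost of learning it.
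\end{abstract}

\begin{IEEEkeywords}
Linear Temporal Logic, Generalized B\"uchi Automata, Markov Decision Processes, Finite-Memory Control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{inear} temporal logic (LTL) is widely used to specify tasks for reinforcement learning in a Markov decision process (MDP). The formula is translated into an automaton, and a policy is learned on the product of the automaton and the MDP \cite{Sadigh}. With limit-deterministic automata \cite{SEJK}, suitable rewards lead to the maximal satisfaction probability \cite{Hahn,Bozkurt}. The translation naturally produces $n$ accepting sets, each of which must be visited infinitely often. In a task such as surveillance, it also matters how often all of them are visited.

Oura, Sakakibara, and Ushio \cite{OSU} pointed out drawbacks of two ways of handling several accepting sets. A counter with $n$ states imposes an order on the visits. The accepting frontier function \cite{Has} keeps its record outside the state, so a positional policy may fail. They therefore augmented the automaton with a vector that lists the sets visited in the current round. For disjoint accepting sets, their average reward is proportional to the number of rounds completed per step, which we call the circulation rate. The vector, with $2^n-1$ values, attains the optimal rate, and the counter loses a factor of at most $n$. Randomization makes memory unnecessary for acceptance alone \cite{CAH}, but it can be very slow. This leaves the question of how much memory good circulation requires.

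Exact solutions of related covering problems also use the set of visited targets \cite{FH,NO}, and small randomized controllers for recurrent reachability have been optimized numerically \cite{KKMR}. The closest guarantees concern submodular objectives over a finite horizon $H$ \cite{PMZK}. Rohwedder and Zenklusen \cite{RZ} compute a time-dependent policy that stores $O(\log H)$ past states and loses a factor $O(\log H)$. With $O(1/\varepsilon)$ stored states, they lose $O(H^\varepsilon)$. A logarithmic loss thus costs quasi-polynomially many memory states in their construction.

In this paper, we prove three results for finite MDPs with $N$ transitions and for randomized controllers.
\begin{enumerate}
\item $O(\log n\log^2N)$ memory states suffice to keep the acceptance probability and to lose a factor $O(\log^3n\log^4N)$ in the rate. With $O(N\log n)$ states, the loss is $O(\log^3n)$ (Theorem~\ref{th:small}). Neither bound depends on the transition probabilities or on the length of a round.
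\item For fixed $\varepsilon$ and $\log n\le b\le n^{1-\varepsilon}$, there is an MDP with $N\le n^3$ in which every $b$-bit controller loses a factor $\Omega(\log^2n/\log b)$ (Theorem~\ref{th:lower}).
\item For $N\le n^3$, this lower bound is tight once $b\ge\log^{2+\varepsilon}n$ (Theorem~\ref{th:large} and Corollary~\ref{cor}).
\end{enumerate}
On MDPs of polynomial size, the worst-case loss is therefore polylogarithmic, and unbounded, all the way from $O(\log\log n)$ bits to $n^{1-\varepsilon}$ bits.

The first result is the main one. Its controller does not remember which accepting sets it has visited. It remembers one bit about an earlier transition, together with the index of that bit in a short list. The list is chosen by a cut-matching game \cite{KRV} with an entropy potential \cite{KKOV}, and different time scales are joined by randomized list contraction \cite{MR}. The controller can be viewed as a small lifting of a Markov chain \cite{CLP}. The upper bound in the third result adapts the stored checkpoints of \cite{RZ}, which go back to \cite{CP}.

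Section II fixes the model. Section III constructs the controllers. Section IV gives the examples that prove the lower bounds, and Section V concludes.

\begin{notations}
$\log$ has base two and $\ln$ is the natural logarithm. The total mass of a measure $\nu$ is $|\nu|$. For a measure $G$ on pairs and a real function $f$, we put
\[
\Ed_G(f)=\sum_{y,y'}G(y,y')\,(f(y)-f(y'))^2 .
\]
\end{notations}

\section{Preliminaries}

\subsection{Markov Decision Process}

\begin{definition}
An MDP consists of a finite state set $S$, an initial state, a finite nonempty set of actions at each state, and probabilities $P(s'|s,a)$. A \emph{transition} is a triple $y=(s,a,s')$ with $P(s'|s,a)>0$. The set of transitions is $\delta$, and $N=|\delta|\ge2$.
\end{definition}

A \emph{policy} may use randomization and the whole history. It is \emph{positional} if its action is a function of the current state.

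\begin{definition}
A \emph{controller} is a policy given by a finite set of memory states, an initial memory distribution, a law for the action given the state and the memory, and a law for the next memory given the memory and the transition just taken. These laws do not depend on time. A $b$-bit controller has at most $2^b$ memory states.
\end{definition}

\subsection{Linear Temporal Logic and Circulation}

We are given accepting sets $F_1,\ldots,F_n\subseteq\delta$, with $n\ge2$. A path is \emph{accepted} if it visits every $F_j$ infinitely often. For an LTL formula, the MDP is the product of the controlled system with the limit-deterministic generalized B\"uchi automaton of \cite{SEJK}, whose guesses become actions. The maximal acceptance probability in this product equals the maximal satisfaction probability \cite{SEJK}. Memory is counted in addition to the state of the product.

The \emph{augmented MDP} of \cite{OSU} carries a vector $v\in\{0,1\}^n$. A transition in $F_j$ sets $v_j$ to one, and $v$ is reset to zero as soon as all entries are one. A \emph{round} is the interval that follows one reset and ends with the next. A transition that finds $v_j=0$ and belongs to $F_j$, for some $j$, is a \emph{first visit}.

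\begin{definition}
Let $R_t$ be the number of resets in the first $t$ steps. The \emph{circulation rate} of a path is $\liminf_t R_t/t$. Its expectation under a policy $\pi$ is $\rho(\pi)$, and $\rho^*=\sup_\pi\rho(\pi)$. A controller $\pi'$ \emph{$\alpha$-simulates} $\pi$ if its acceptance probability is at least that of $\pi$ and $\rho(\pi')\ge\rho(\pi)/\alpha$.
\end{definition}

Resetting as early as possible is optimal. Hence $R_t$ is also the largest number of disjoint intervals in the first $t$ steps that each meet all accepting sets. A positional policy of the augmented MDP attains $\rho^*$ \cite{Put}.

\section{Synthesis of Controllers with Small Memory}

\subsection{Sources and Options}

A \emph{source} is the stationary, two-sided Markov chain on a recurrent class of a positional policy of the augmented MDP, provided that resets have positive frequency $\rho$. We call $\rho$ its rate. We write $Y_t\in\delta$ for the transition that ends at time $t\in\mathbb Z$.

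\begin{lemma}\label{lem:red}
Suppose that every source, of rate $\rho$, admits a controller with at most $m$ memory states and the following property. From some state of the source and some memory state, it uses only transitions of the source and almost surely has rate at least $\rho/\alpha$. Then every policy $\pi$ is $\alpha$-simulated by a controller with $m+2$ memory states.
\end{lemma}

\begin{IEEEproof}
Almost every path eventually stays in one maximal end component (MEC) \cite{BK}. Let $p_C$ be the probability under $\pi$ that this MEC is $C$. Call $C$ accepting if it meets every $F_j$. Paths that stay in other MECs are rejected and have rate zero. For accepting $C$, let $\rho_C>0$ be the largest rate of a source inside $C$. This is the largest optimal gain of the augmented MDP restricted to $C$, with reward one per reset. So almost every path that stays in $C$ has rate at most $\rho_C$ \cite{Put}.

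Give each state of each MEC $C$ a stop action that leads to an absorbing state $\bot_C$. Following $\pi$ and stopping late approximates the vector $(p_C)$. The vectors of absorption probabilities that some policy meets or exceeds form a closed set, and each of them is met or exceeded by a randomized memoryless policy \cite{EKVY}. As $\sum_Cp_C=1$, such a policy stops in each $C$ with probability exactly $p_C$.

One extra memory state runs this policy. After a stop in $C$, a second one chooses uniformly among the actions of $C$. If $C$ is accepting, it hands over on reaching the starting state of the controller for the best source in $C$. The MECs are disjoint, so these controllers can share their $m$ memory states. Finally, a path of positive rate is accepted.
\end{IEEEproof}

An \emph{episode} is a random nonempty sequence of transitions, of finite mean length, generated by a policy that also decides when to stop. An \emph{option} \cite{SPS} chooses actions with probabilities $\sigma(a|s)$ and stops after a transition $y$ with probability $\beta(y)$. Running an option takes one memory state. The next lemma is the classical occupation measure argument \cite{DS}.

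\begin{lemma}\label{lem:opt}
For every episode there is an option that, from the same initial distribution, has the same expected number of uses of each transition and the same law of the last transition. Every sequence that has positive probability for the episode has positive probability for the option.
\end{lemma}

\begin{IEEEproof}
Let $x(y)$ be the expected number of uses of $y$, let $e$ be the law of the last transition, and let $\iota$ be the initial law. Define $x(s,a)$ and $x(s)$ by summation. Then $x(s,a,s')=x(s,a)P(s'|s,a)$ and
\[
x(s)=\iota(s)+\sum_{y\text{ ending in }s}(x(y)-e(y)).
\]
Put $\sigma(a|s)=x(s,a)/x(s)$ and $\beta(y)=e(y)/x(y)$. The last claim is immediate, and it shows that the option can stop from every state with $x(s)>0$. The balance equations of the option therefore have a unique solution on these states, and $x$ solves them. Its last transition has law $x\beta=e$.
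\end{IEEEproof}

\subsection{Modes}

Fix a source, and attach independent fair coins $c_t(0),c_t(1),\ldots$ to each time $t$. The resulting process is stationary and ergodic.

\begin{definition}
A \emph{marking} is a random set $T\subseteq\mathbb Z$ with $\lambda=\Pr(0\in T)>0$, such that whether $t\in T$ is a fixed function of the process up to time $t$. Let $t^-$ be the last mark before $t$, and put
\begin{align*}
\mu(y)&=\Pr(0\in T,\ Y_0=y),\\
J(y,y')&=\Pr(0\in T,\ Y_{0^-}=y,\ Y_0=y').
\end{align*}
A \emph{mode} is a marking together with a partition of $\delta$.
\end{definition}

By stationarity, both marginals of $J$ equal $\mu$. Consider a mode and a part $B$ with $\mu(B)>0$. Conditioned on $0\in T$ and $Y_0\in B$, the transitions from time $1$ up to the next mark form an episode, because the condition concerns only the past. Lemma~\ref{lem:opt} turns this episode into an option. Let $M(y,y')$ be $\mu(y)$ times the probability that the option of the part containing $y$, started just after $y$, stops with $y'$. Then
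\begin{equation}\label{eq:match}
M(B\times\{y'\})=J(B\times\{y'\})\quad\text{for every part }B .
\end{equation}
In particular, both marginals of $M$ equal $\mu$. Also, $M(y,y')>0$ whenever $J(y,y')>0$. Every step of the source lies between exactly one pair of consecutive marks. Thus, with $\mathbb E_y$ referring to the option started just after $y$,
\begin{equation}\label{eq:time}
\sum_y\mu(y)\,\mathbb E_y[\text{number of uses of }y']=\Pr(Y_1=y').
\end{equation}

Now take $L$ modes with measures $\mu_\ell$ and $M_\ell$, such that the marking of the first contains all the other markings. Put $g=\sum_\ell\mu_\ell$ and $G=\sum_\ell M_\ell$. The \emph{combined controller} has one memory state for each part of each mode. When its current option stops with $y$, it selects mode $\ell$ with probability $\mu_\ell(y)/g(y)$ and starts the option of the part that contains $y$.

The stopping transitions form a Markov chain on the support of $g$, with kernel $Q(y,y')=G(y,y')/g(y)$ and invariant measure $g$. This chain is irreducible. Indeed, by ergodicity the support of $J$ for the first mode is strongly connected, and the support of $G$ contains it. By \eqref{eq:time}, the mean duration of an option, summed with weights $g$, is $L$. So stops with $y$ have frequency $g(y)/L$ per step.

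\begin{lemma}\label{lem:hardy}
Let $\nu\le g/2$ be a nonzero measure. Suppose that, for every $j$ and every $f$ that vanishes on $F_j$,
\begin{equation}\label{eq:hardy}
\sum_y\nu(y)f(y)^2\le\kappa\,\Ed_G(f).
\end{equation}
Then the combined controller almost surely has rate at least $|\nu|/(2Lq)$, where $q=\lceil(12\kappa+6)\ln 2n\rceil$.
\end{lemma}

\begin{IEEEproof}
Declare a stop with $y$ to be a \emph{tick}, independently, with probability $\theta(y)=\nu(y)/g(y)\le1/2$. The chain observed at ticks has invariant measure $\nu$, and ticks have frequency $|\nu|/L$ per step.

Fix $j$ and a function $\psi$. Start the chain at $y$, and let $u(y)$ be the expected value of $\psi$ at the next tick. Here the value counts as zero if the chain meets $F_j$ after the start and no later than that tick. Let $f=0$ on $F_j$ and $f=\theta\psi+(1-\theta)u$ elsewhere, so that $u=Qf$. We have, pointwise,
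\[
f^2+\tfrac12(f-u)^2\le\theta\psi^2+(1-\theta)u^2 .
\]
On $F_j$, this is $u^2/2\le(1-\theta)u^2$. Elsewhere, the right side minus $f^2$ equals $\theta(1-\theta)(\psi-u)^2$, which is at least $\theta^2(\psi-u)^2=(f-u)^2$. Since $g$ is invariant,
\[
\sum gf^2=\sum gu^2+\sum_{y,y'}G(y,y')(f(y')-u(y))^2 .
\]
Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and put $\Delta=\|\psi\|^2-\|u\|^2$. Summing the pointwise inequality with weights $g$ gives
\[
\sum_{y,y'}G(y,y')(f(y')-u(y))^2+\tfrac12\sum g(f-u)^2\le\Delta .
\]
From $(a+b)^2\le3a^2+\frac32b^2$, we get $\Ed_G(f)\le3\Delta$. By \eqref{eq:hardy},
\[
\|u\|^2\le2\|f\|^2+2\|f-u\|^2\le(6\kappa+2)\Delta .
\]
Hence the operator $\psi\mapsto u$ has norm at most $e^{-1/(12\kappa+6)}$.

Apply this operator $q$ times to $\psi=1$. Started from $\nu/|\nu|$, the chain avoids $F_j$ for $q$ ticks with probability at most $1/(2n)$. It therefore meets all accepting sets with probability at least $1/2$. By the ergodic theorem, at least half of all ticks are followed by such a stretch of $q$ ticks. The best residue class modulo $q$ yields at least one disjoint stretch per $2q$ ticks.
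\end{IEEEproof}

Lemma~\ref{lem:hardy} reduces circulation to an inequality between quadratic forms. Storing the transition at the last mark would reproduce $J$ exactly. The next lemma shows that a few modes, each storing one bit of that transition, are nearly as good on half of $J$.

\begin{lemma}\label{lem:game}
There is an integer $k=O(\log^2N)$ with the following property. For every marking $T$, there are at most $k$ modes with marking $T$ and at most two parts each, and a set $\Gamma$ of pairs with $J(\Gamma)\ge\lambda/2$, such that their measures $M_i$ satisfy, for all $f$,
\[
\sum_{(y,y')\in\Gamma}J(y,y')(f(y)-f(y'))^2\le4k\sum_i\Ed_{M_i}(f).
\]
\end{lemma}

\begin{IEEEproof}
Divide all measures by $\lambda$. For each $y$ in the support of $\mu$, we maintain a distribution $p_y$ on that support, initially the point mass at $y$. Put
\[
D(y,y')=\|\sqrt{p_y}-\sqrt{p_{y'}}\|_2,\qquad \Gamma=\{D\le1/2\}.
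\]
We stop if $J(\Gamma)\ge1/2$. Otherwise, we add a mode as follows.

Let $\xi$ be a standard Gaussian vector, and put $\phi(y)=\langle\xi,\sqrt{p_y}\rangle$. For a pair outside $\Gamma$, the variables $\phi(y)$ and $\phi(y')$ are standard normal with correlation in $[0,7/8]$. Thus
\[
\Pr(\phi(y)\le0,\ \phi(y')\ge1)\ge c_0
\]
for an absolute constant $c_0>0$. Put $\zeta^2=2\ln(8N^2/c_0)$. By a union bound, with probability at least $1-c_0/4$, all pairs satisfy
\begin{equation}\label{eq:lip}
|\phi(y)-\phi(y')|\le\zeta D(y,y').
\end{equation}
The $J$-mass of $\{\phi\le0\}\times\{\phi\ge1\}$ is at most one and has mean at least $c_0/2$. So there is a $\xi$ for which \eqref{eq:lip} holds and this mass is at least $c_0/4$.

Add the mode with parts $\{\phi\le0\}$ and its complement, and let $M_i$ be its measure. By \eqref{eq:match}, $M_i$ gives the same mass as $J$ to $\{\phi\le0\}\times\{\phi\ge1\}$. By \eqref{eq:lip},
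\begin{equation}\label{eq:far}
\sum_{y,y'}M_i(y,y')D(y,y')^2\ge\frac{c_0}{4\zeta^2}.
\end{equation}
Now replace, simultaneously for all $y$,
\[
p_y\leftarrow\sum_{y'}\frac{M_i(y,y')}{\mu(y)}\,\frac{p_y+p_{y'}}2 .
\]

Let $\mathrm{Ent}$ denote Shannon entropy in nats. The bound $\mathrm{KL}(p\|p')\ge\|\sqrt p-\sqrt{p'}\|_2^2$, applied to $p_y$ and $p_{y'}$ against their average, gives
\[
\mathrm{Ent}\Big(\frac{p_y+p_{y'}}2\Big)-\frac{\mathrm{Ent}(p_y)+\mathrm{Ent}(p_{y'})}2\ge\frac{D(y,y')^2}4 .
\]
Entropy is concave and both marginals of $M_i$ equal $\mu$. So, by \eqref{eq:far}, the replacement increases $\sum_y\mu(y)\mathrm{Ent}(p_y)$ by at least $c_0/(16\zeta^2)$. This sum lies in $[0,\ln N]$. We therefore stop after at most $k=\lceil16\zeta^2\ln N/c_0\rceil$ steps.

Fix $f$, and put
\[
w(y)=\sum_zp_y(z)(f(y)-f(z))^2,\quad W^2=\sum_y\mu(y)w(y).
\]
Initially $W=0$. To sample the new $p_y$, one moves along $M_i$ with probability $1/2$ and then samples the old distribution at the point reached. That point has law $\mu$ if $y$ does. By Minkowski's inequality, step $i$ increases $W$ by at most $(\Ed_{M_i}(f)/2)^{1/2}$. At the end, therefore, $W^2\le\frac k2\sum_i\Ed_{M_i}(f)$.

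Total variation distance is at most $D$, so $(y,y')\in\Gamma$ implies $\sum_z\min\{p_y(z),p_{y'}(z)\}\ge1/2$. Summing
\[
(f(y)-f(y'))^2\le2(f(y)-f(z))^2+2(f(y')-f(z))^2
\]
with these weights gives $(f(y)-f(y'))^2\le4(w(y)+w(y'))$. The sum over $\Gamma$ with weights $J$ is thus at most $8W^2$.
\end{IEEEproof}

\subsection{Polylogarithmic Memory}

\begin{theorem}\label{th:small}
Consider a finite MDP with $N$ transitions and $n$ accepting sets. Every policy is $\alpha$-simulated by a randomized controller with $m$ memory states, in each of the following cases:
\begin{enumerate}
\item $m=O(\log n\log^2N)$ and $\alpha=O(\log^3n\log^4N)$;
\item $m=O(N\log n)$ and $\alpha=O(\log^3n)$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:red}, it suffices to treat a source of rate $\rho$. We prove case 1 first.

\emph{Thinning the marks.} Let $T_0$ be the set of times of first visits, so that $\lambda_0\le n\rho$. Put $d=\lceil8\ln2n\rceil$. For $i=0,\ldots,d-1$, apply Lemma~\ref{lem:game} to $T_i$, obtaining at most $k$ modes and a set $\Gamma_i$. Form $T_{i+1}$ by deleting each $t\in T_i$ with
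\[
(Y_{t^-},Y_t)\in\Gamma_i,\qquad c_{t^-}(i)=0,\qquad c_t(i)=1,
\]
where $t^-$ refers to $T_i$. This rule looks only at the past. The coins $c_t(i)$ are independent of the source and of $T_i$, so
\[
\lambda_{i+1}=\lambda_i-J_i(\Gamma_i)/4\in[3\lambda_i/4,\ 7\lambda_i/8].
\]
Thus each $T_i$ is a marking, and $\lambda_d\le\rho/2$.

We combine all these modes, preceded by the mode with marking $T_0$ and a single part. There are $L\le dk+1$ modes and at most $2L$ memory states.

\emph{A forest on the marks.} When $t$ is deleted, make $t^-$ its parent. The parent survives that stage, since its coin is zero. This gives a forest on $T_0$ of height at most $d$, whose roots are the elements of $T_d$.

Count each vertex among its own descendants. By induction on $i$, just before stage $i$ the descendants of $t\in T_i$ are the elements of $T_0$ from $t$ up to, but excluding, the next element of $T_i$. A vertex gains no children in or after the stage that deletes it. Consequently, the descendants of every vertex form an interval of $T_0$, and the root of $t$ is the last element of $T_d$ at or before $t$.

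\emph{The inequality.} Call a round \emph{clean} if it contains no element of $T_d$. Clean rounds have frequency at least $\rho/2$. Put
\[
\nu(y)=\tfrac12\Pr(0\text{ ends a clean round},\ Y_0=y).
\]
Every round ends with a first visit. Hence $\nu\le g/2$, and $|\nu|\ge\rho/4$.

Let $f$ vanish on $F_j$. Consider a clean round that ends at $t$ and first visits $F_j$ at $t_j$. The marks $t_j$ and $t$ have the same root, so they are joined by a path of at most $2d$ edges. Let the weight of the edge from $z$ to its parent $z'$ be $(f(Y_z)-f(Y_{z'}))^2$. Since $f(Y_{t_j})=0$, the Cauchy--Schwarz inequality bounds $f(Y_t)^2$ by $2d$ times the weight of the path.

The path uses the edge above $z$ only if exactly one of $t_j$ and $t$ descends from $z$. These descendants form an interval, and rounds are disjoint. So each edge is used by at most two rounds.

We now pass to frequencies. Let $\omega(t,z)$ be the weight of the edge above $z$ if a clean round ends at $t$ and uses that edge, and zero otherwise. By stationarity, $\mathbb E\sum_z\omega(0,z)=\mathbb E\sum_t\omega(t,0)$. Edges created in stage $i$ with transitions $(y,y')\in\Gamma_i$ have frequency $J_i(y,y')/4$. Therefore
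\begin{align*}
2\sum_y\nu(y)f(y)^2
&\le d\sum_{i<d}\sum_{\Gamma_i}J_i(y,y')(f(y)-f(y'))^2\\
&\le4dk\,\Ed_G(f).
\end{align*}
This is \eqref{eq:hardy} with $\kappa=2dk$. Lemma~\ref{lem:hardy} gives $\alpha=O(L\kappa\log n)=O(d^2k^2\log n)$, which proves case 1.

For case 2, use in stage $i$ only the mode whose parts are singletons. Its measure is $J_i$ by \eqref{eq:match}, so we may let $\Gamma_i$ consist of all pairs. The same argument applies with $L=d$, $\kappa=d/2$, and at most $dN$ memory states.
\end{IEEEproof}

The policy in Theorem~\ref{th:small} may be one that maximizes the probability of satisfying the LTL formula. The small controller then attains that maximum exactly.

\begin{remark}
By \eqref{eq:time}, the combined controller takes every transition with the same long-run frequency as the source. It therefore also preserves every average cost of the source. The construction starts from policies on the augmented MDP, and we do not claim that it runs in polynomial time.
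\end{remark}

\subsection{Larger Memory}

We next store several past transitions, following the idea of \cite{RZ}. Checkpoints are placed at first visits instead of fixed times, and all checkpoints of the current block of each level are kept. The analysis is a conditional counting argument of the kind used in \cite{GKR}.

\begin{theorem}\label{th:large}
Let $r\ge2$ be an integer and $d=\lceil\log n/\log r\rceil$. In a finite MDP with $N$ transitions and $n$ accepting sets, every policy is $O(d\log n)$-simulated by a randomized controller with at most $nN^{rd}+2$ memory states.
\end{theorem}

\begin{IEEEproof}
Fix a source of rate $\rho$, and consider a round under the stationary law of its sequence of rounds. Let $X_0$ be the transition that ended the previous round. For $1\le c\le r^d$, let $X_c$ be the $c$-th first visit of the round, or $\bot$ if there is none. Let $\Lambda_c$ be the set of indices $j$ for which $X_c$ is the first visit to $F_j$. Each $j$ lies in exactly one $\Lambda_c$.

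For $0\le c<r^d$, let $I(c)$ be the union, over $0\le i<d$, of the multiples of $r^i$ in the interval
\[
\big[\,r^{i+1}\lfloor c/r^{i+1}\rfloor,\ c\,\big].
\]
Then $0,c\in I(c)$, $|I(c)|\le rd$, and $I(c+1)\subseteq I(c)\cup\{c+1\}$.

The controller works in blocks. A block generates $X'_1,X'_2,\ldots$, and $X'_0$ is the last transition of the previous block. In step $c<n$, the memory holds $c$ and $X'_{I(c)}$. The controller draws $X'_{c+1}$ from the law of $X_{c+1}$ given $X_{I(c)}=X'_{I(c)}$, as follows. It first decides whether $X'_{c+1}=\bot$, in which case the block ends. Otherwise, it runs the option of Lemma~\ref{lem:opt} for the conditioned episode from $X_c$ to $X_{c+1}$. This is an episode because the event $X_{c+1}\ne\bot$ is known when $X_c$ occurs. All entries after the end of the block are $\bot$.

For the analysis only, draw $\Lambda'_{c+1}$ from the law of $\Lambda_{c+1}$ given $(X_{I(c)},X_{c+1})=(X'_{I(c)},X'_{c+1})$. If $j\in\Lambda'_{c+1}$, then $X'_{c+1}\in F_j$. Induction on $c$ gives the following fact.

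$(*)$ Suppose that $I(a)\subseteq I(e)$ for all $a\le e\le c$. Given the history up to $X'_a$ and $\Lambda'_a$, the triple $(X'_{I(c)},X'_{c+1},\Lambda'_{c+1})$ has the law of $(X_{I(c)},X_{c+1},\Lambda_{c+1})$ given $X_{I(a)}=X'_{I(a)}$.

Take $a=0$. Given $X'_0$, a block has the same mean length and the same law of the last transition as a round. So blocks have frequency $\rho$. Moreover, the number $N_j$ of indices $c$ with $j\in\Lambda'_c$ has mean one.

Suppose that $a_0$ is the first such index, and put $a_i=r^i\lceil a_0/r^i\rceil$. The $d$ intervals $(a_i,a_{i+1}]$ cover $(a_0,r^d]$. The number $a_i$ is a multiple of $r^i$, and $[a_i,a_{i+1})$ contains no multiple of $r^{i+1}$. Hence $I(a_i)\subseteq I(e)$ for all $e\in[a_i,a_{i+1})$. By $(*)$, each interval contributes at most one to the conditional mean of $N_j$. Thus $\mathbb E[N_j\mid N_j\ge1]\le d+1$.

It follows that, whatever its past, a block visits $F_j$ with probability at least $1/(d+1)$. Each group of $q=\lceil(d+1)\ln2n\rceil$ blocks then visits all accepting sets with conditional probability at least $1/2$. The rate is almost surely at least $\rho/(2q)$, and Lemma~\ref{lem:red} completes the proof.
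\end{IEEEproof}

\section{Example}

We first recall why some memory is needed. Take a path with $\ell$ edges, on which the agent moves left or right. Let $F_1$ and $F_2$ consist of the transitions into the two ends. Walking back and forth has rate $1/(2\ell)$. A controller with one memory state induces a birth--death chain. If it visits both ends infinitely often, then its commute time between them is $2(\sum_e c_e)(\sum_e1/c_e)\ge2\ell^2$, where the $c_e$ are its conductances \cite{LP}. Each round contains a crossing, so its rate is at most $1/\ell^2$. The loss is at least $\ell/2=N/4$.

The main example defeats controllers with a large memory. Its recursion is modeled on the integrality gap for the group Steiner tree problem \cite{HKKSW}, and its leaves use the familiar inner-product instance of set cover.

Fix $\varepsilon\in(0,1)$ and an integer $b$ with $\log n\le b\le n^{1-\varepsilon}$. Throughout, $n$ is large in terms of $\varepsilon$. Put
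\[
h=\lfloor(\varepsilon/8)\log b\rfloor,\quad K=\lceil2^{6h}b\log^5n\rceil,\quad m=2h+1 .
\]
Let $d$ be the largest integer with $n':=(2K)^{d+1}4^h\le n$. We have $d\ge0$, because $2K4^h\le4b^{1+\varepsilon}\log^5n\le n$. Put
\[
H=\lfloor h(1+d/4)^2\rfloor .
\]
Both $h$ and $\log K$ are $\Theta(\log b)$, and $(2K)^{d+3}>n$. Hence
\begin{equation}\label{eq:H}
H=\Omega(\log^2n/\log b),\qquad H\le h(d+1)^2\le\log^2n .
\end{equation}

Take a complete tree of depth $d$. Each internal node has $2K$ children, labeled $(i,x)$ with $1\le i\le K$ and $x\in\{0,1\}$. Each leaf has $K2^m$ targets, labeled $(i,z)$ with $z\in\mathbb F_2^m$. There are $n'$ targets in all. A \emph{call} of a node consists of two loops over $i=1,\ldots,K$.
\begin{itemize}
\item \emph{Internal node.} In the first loop, the environment draws $x$ uniformly, and child $(i,x)$ is called. In the second loop, the agent chooses $x$, and child $(i,x)$ is called.
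\item \emph{Leaf.} In the first loop, the environment draws $e\in\mathbb F_2^m$ uniformly, and the targets $(i,z)$ with $\langle e,z\rangle=0$ are visited. In the second loop, the agent chooses $a\in\mathbb F_2^m$, and the targets $(i,z)$ with $\langle a,z\rangle=1$ are visited. Both loops spend one step on every $z$.
\end{itemize}
Each target is an accepting set. A \emph{pass} is a call of the root followed by $n-n'$ forced steps, which visit $n-n'$ further accepting sets. The MDP repeats passes forever. Its state is the current call stack, or the position among the forced steps, so a draw is forgotten when its iteration ends. There are $O(n+(4K)^dK4^m)=O(n^2)$ transitions. The accepting sets are disjoint, so this is an instance of the formula $\mathbf{GF}p_1\wedge\cdots\wedge\mathbf{GF}p_n$. All passes have the same length $\tau$.

\subsection*{Results}

\begin{theorem}\label{th:lower}
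For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all integers $b$ with $\log n\le b\le n^{1-\varepsilon}$. The MDP above has at most $n^3$ transitions, and every randomized $b$-bit controller $\pi$ satisfies
\[
\rho(\pi)\le\frac{\log b}{c\log^2n}\,\rho^*,\qquad\text{with }\rho^*>0 .
\]
\end{theorem}

\begin{IEEEproof}
A policy that remembers the draws can choose the other child of each pair and take $a=e$. It completes a round in every pass, so $\rho^*\ge1/\tau$.

Fix a $b$-bit controller and a window of $H$ consecutive passes, and condition on the history before the window. Let $Z(u)$ be the number of calls of node $u$ in the window.

\emph{Removing the memory.} Fix $u$ and $Z\le H$. Let $\xi$ list the environment's draws at $u$, and $\eta$ the agent's choices at $u$, in the first $Z$ calls of $u$. We claim that, for every set $\mathcal A$,
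\begin{multline}\label{eq:dec}
\Pr\big(Z(u)=Z,\ (\xi,\eta)\in\mathcal A\big)\\
\le2^{(b+d)Z}\max_{\eta_0}\Pr\big((\xi_0,\eta_0)\in\mathcal A\big),
\end{multline}
where $\xi_0$ is uniform and $\eta_0$ ranges over fixed lists.

At the start of the second loop of $u$, the MDP state is determined by which loop each ancestor is in. So the pair of MDP state and memory state has at most $2^{b+d}$ values. Given the past, the law of the $K$ choices in that loop depends only on this pair, and every draw of the environment is uniform. Fix the $Z$ pairs and multiply the conditional probabilities in temporal order, bounding the factors for the pairs themselves by one. The result is the probability of $(\xi,\eta)$ under a law in which $\xi$ is uniform and independent of $\eta$. Summing over $\mathcal A$ and over the pairs proves \eqref{eq:dec}.

\emph{Internal nodes.} Let $h\le Z\le H$, and put $t=\sqrt{Zh}/2$, so that $1\le t\le Z/2$. Call $(u,Z)$ \emph{bad} if $Z(u)=Z$ and every child of $u$ is called more than $Z-t$ times.

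Fix $\eta_0$ and $i$. One of the two children $(i,x)$ is chosen at most $Z/2$ times in $\eta_0$. The list $\xi_0$ selects that child exactly $\lfloor Z/2-t\rfloor$ times with probability at least
\[
\frac{e^{-4(t+1)^2/Z}}{Z+1}\ge\frac{e^{-4h}}{H+1}.
\]
Here we use $\Pr(\mathrm{Bin}(Z,\frac12)=pZ)\ge e^{-Z\,\mathrm{KL}(p\|1/2)}/(Z+1)$ \cite{CT} and $\mathrm{KL}(p\|\frac12)\le4(p-\frac12)^2$. These events are independent over $i$. By \eqref{eq:dec}, $(u,Z)$ is bad with probability at most
\[
2^{(b+d)H}\exp\Big(-\frac{Ke^{-4h}}{H+1}\Big)\le\exp(-\tfrac14b\log^3n).
\]
The last step uses $Ke^{-4h}\ge b\log^5n$, $d\le b$, and \eqref{eq:H}.

\emph{Leaves.} Let $Z\le h$. Call $(u,Z)$ bad if $Z(u)=Z$ and all targets of $u$ are visited in the window.

Fix $\eta_0$ and $i$. With probability at least $1-2^{2Z-m}\ge1/2$, the $Z$ drawn vectors are linearly independent modulo the span of the $Z$ chosen vectors. In that case, some $z$ has $\langle e,z\rangle=1$ for all drawn $e$ and $\langle a,z\rangle=0$ for all chosen $a$. Target $(i,z)$ is then missed. So $(u,Z)$ is bad with probability at most $2^{(b+d)H}2^{-K}$, which is again at most $\exp(-\frac14b\log^3n)$.

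\emph{Descent.} There are at most $n(H+1)$ pairs $(u,Z)$. With probability at least $1-1/(2H)$, none is bad. Assume this, and start at the root, where $\sqrt{Z(u)}\le\sqrt h\,(1+d/4)$. If $h\le Z(u)\le H$, some child $u'$ satisfies
\[
Z(u')\le Z(u)-\tfrac12\sqrt{Z(u)h}\le\big(\sqrt{Z(u)}-\tfrac14\sqrt h\big)^2 .
\]
If $Z(u)<h$, some child satisfies $Z(u')\le Z(u)$, because the counts of $(i,0)$ and $(i,1)$ add up to $2Z(u)$. After $d$ steps, we reach a leaf called at most $h$ times. One of its targets is missed in the whole window, so the window contains at most one reset.

A pass makes at most $2n'$ visits to targets, so no window contains more than $2H+1$ resets. The expected number of resets in a window is therefore at most $2$. Fatou's lemma gives $\rho(\pi)\le2/(H\tau)\le2\rho^*/H$, and \eqref{eq:H} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor}
Fix $\varepsilon\in(0,1)$, let $n$ be large, and let $\log^{2+\varepsilon}n\le b\le n^{1-\varepsilon}$. Over MDPs with $n$ accepting sets, at most $n^3$ transitions, and $\rho^*>0$, the worst-case ratio of $\rho^*$ to the best rate of a $b$-bit controller is $\Theta(\log^2n/\log b)$. The constants depend only on $\varepsilon$.
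\end{corollary}

\begin{IEEEproof}
Theorem~\ref{th:lower} is the lower bound. For $N\le n^3$, the controller of Theorem~\ref{th:large} has at most $Cr\log^2n$ bits, for an absolute constant $C$. Take $r=\lfloor b/(C\log^2n)\rfloor$. Then $\log r=\Omega(\log b)$, so $d=O(\log n/\log b)$.
\end{IEEEproof}

\section{Conclusion}

The exponential record of visited accepting sets improves circulation by only a factor polylogarithmic in $n$ and $N$, compared with a randomized controller that has polylogarithmically many memory states. On MDPs with at most $n^3$ transitions, we determined the worst-case loss up to a constant factor for memories between $\log^{2+\varepsilon}n$ and $n^{1-\varepsilon}$ bits. It remains open whether $N$ can be removed from both bounds in case 1 of Theorem~\ref{th:small}, whether a constant number of memory states suffices, and whether the modes can be learned efficiently without forming the augmented MDP.

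\end{document}
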